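# Averaging Two Models Accelerates Shortfall Risk Minimization in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the utility-based shortfall risk (UBSR) of a regression loss, given a black-box learner for expected losses. Ramaswamy and Prashanth showed that $T$ steps of bisection give excess UBSR $O(\rho+\rho'+2^{-T})$, where $\rho$ is the error of the learner and $\rho'$ is the error of UBSR estimation. We improve the last two terms, for an arbitrary model class, by returning the average of two learned models. Our bound recovers theirs for every utility they allow. It is strictly better whenever the utility is differentiable or the response has no conditional atoms. For a utility with a Lipschitz derivative, it reads $O(\rho+\rho'^2+2^{-2^{T-O(1)}})$. We prove matching lower bounds, and show that neither rate can be attained by selecting or randomizing among the learned models. As a consequence, fast learning rates for expected losses carry over to UBSR.

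## 1 Introduction

A regression model with a small average error can still make occasional large errors. Utility-based shortfall risk (UBSR) [5] accounts for these by weighing the loss through a convex utility $\ell$. Since UBSR is not an expectation, standard learning procedures do not minimize it directly.

Ramaswamy and Prashanth [14] reduce UBSR minimization to a sequence of ordinary learning problems. Their algorithm guesses a level $\gamma$, asks a learner to minimize $\mathbb E\,\ell((Y-h(X))^2-\gamma)$ over a class $\mathcal H$, estimates the UBSR of the answer, and updates $\gamma$ by bisection. If the learner has error $\rho$ and the estimates have error $\rho'$, their main theorem [14, Theorem 4] bounds the excess UBSR after $T$ rounds by

$$C_1\rho+C_2\rho'+C_3 2^{-T}. \tag{1}$$

With $n$ samples, $\rho'$ is of order $n^{-1/2}$. Thus (1) gives no rate faster than $n^{-1/2}$, however good the learner is. In addition, accuracy $\varepsilon$ requires about $\log_2(1/\varepsilon)$ training runs.

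Our main contribution is an algorithm that reduces both costs without any convexity assumption on $\mathcal H$. It rests on the following observation: if two models are optimal at levels $a$ and $b$, then their average is nearly optimal at every level in between. The error is a *second* difference with step $b-a$. Writing $\Omega$ for the corresponding modulus of smoothness, we replace $\rho'$ in (1) by $\Omega(\rho')$, and $2^{-T}$ by an iterate of a multiple of $\Omega$. Some special cases are as follows.

| Condition | Estimation term | Calls that make the last term at most $\varepsilon$ |
|---|---|---|
| Any $\ell$ allowed in [14] | $\rho'$ | $\log_2(1/\varepsilon)+O(1)$ |
| Any such $\ell$, bounded conditional density of $Y$ | $\rho'^{3/2}$ | $\log_{3/2}\log(1/\varepsilon)+O(1)$ |
| Lipschitz $\ell'$, any distribution | $\rho'^2$ | $\log_2\log(1/\varepsilon)+O(1)$ |

We complement this with lower bounds. When $\Omega(w)=O(w^p)$ for some $p\in[1,2]$, the terms $\rho$ and $\rho'^p$ are optimal among methods that combine the learner's outputs by averaging. For $p>1$, the number of calls is optimal up to an additive constant. Methods that only select or randomize among the outputs must pay order $\rho'$ and use order $\sqrt{\log(1/\varepsilon)}$ calls or more, even when $p=2$.

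Finally, we derive finite-sample bounds. For smooth utilities, these are of order $1/n$, up to logarithms, for both linear and finite classes.

**Related work.** The closest work is [14], which builds on the bisection method of Narasimhan et al. [12] for classification metrics. We know of no later improvement of (1) for general classes. Stochastic gradient methods for UBSR over a smooth parameterization are analyzed in [7, 8]. In particular, [7] obtains a rate of $1/n$ in the number of iterations when the objective is strongly convex.

Setting the next level to the current objective value is the method of Dinkelbach [4], which was applied to pseudo-linear metrics in [11]. Wang, Chen and Xia [15] determine the minimax error of finding the root of a concave value function from $T$ exact first-order queries. It is $e^{-T\log T+O(T)}$ in general, and doubly exponentially small if the value function is Hölder smooth. Our value function need not be concave or convex, and it can have kinks even when $\ell$ is smooth. Our oracles are also inexact.

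Leaving a non-convex class by averaging is a known device in aggregation [1, 9, 10] and in robust learning [3]. Second-order dependence on a preliminary estimate is the theme of orthogonal statistical learning [6]. The fast aggregation rates in [1, 9, 10] come from strong convexity of the loss. Our main theorem uses only joint convexity in the prediction and the level. Our lower bounds on the number of calls use the resisting-oracle technique of [13].

Section 2 introduces UBSR and the modulus $\Omega$. Section 3 presents the algorithm and its guarantees, and Section 4 states the lower bounds. Section 5 contains the proofs, and Section 6 concludes.

## 2 Utility-based shortfall risk (UBSR)

A model is a measurable function $g$ whose loss $Z_g=(Y-g(X))^2$ is integrable. Randomized models are included by appending their seed to $X$. We use the assumption of [14, Theorem 4], together with the condition on $\lambda$ that makes UBSR finite.

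**A1.** The utility $\ell:\mathbb R\to\mathbb R$ is convex, strictly increasing and $G$-Lipschitz, and $\lambda>\inf\ell$.

We write $\ell'$ for the right derivative. Define the *profile* and the UBSR of a model by

$$L_g(t)=\mathbb E\,\ell(Z_g-t),\qquad SR(g)=\inf\{t:L_g(t)\le\lambda\}.$$

The profile is continuous and strictly decreasing, and $L_g(SR(g))=\lambda$. Since the loss is convex in the prediction and $\ell$ is convex and increasing, for $\pi\in[0,1]$ we have

$$L_{\pi f+(1-\pi)g}\big(\pi s+(1-\pi)t\big)\le \pi L_f(s)+(1-\pi)L_g(t). \tag{2}$$

Here $\pi f+(1-\pi)g$ averages the predictions. It differs from the *mixture* that uses $f$ with probability $\pi$ and $g$ otherwise, whose profile is $\pi L_f+(1-\pi)L_g$.

For an arbitrary class $\mathcal H$ of models, let

$$SR^*=\inf_{h\in\mathcal H}SR(h),\qquad V(t)=\inf_{h\in\mathcal H}L_h(t).$$

We start from an interval $[\alpha_0,\beta_0]$ of length $W>0$ that contains $SR^*$. For example, $\alpha_0=-\ell^{-1}(\lambda)$ is always valid, and $\beta_0$ can be an upper confidence bound on the UBSR of any one model in $\mathcal H$. Put

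$$\mu=\ell'(-\beta_0-W)>0,\qquad \kappa=G/\mu\ge1.$$

The constant $\mu$ plays the role of $\ell'(0)$ in [14]. We take the slope further to the left because $Z_g-t$ can be negative. Since $Z_g\ge0$,

$$\mu(t-s)\le L_g(s)-L_g(t)\le G(t-s)\qquad\text{for } s\le t\le\beta_0+W. \tag{3}$$

The function $V$ also satisfies (3), and $V(SR^*)=\lambda$. Moreover, Lipschitz continuity gives, for every $g$ and $t$,

$$L_g(t)\ge\lambda-G\,(t-SR(g))_+. \tag{4}$$

Let $\Delta_s^2\phi(t)=\phi(t-s)-2\phi(t)+\phi(t+s)$. Our bounds depend on the second modulus of smoothness of the profiles,

$$\Omega(w)=\sup\{\Delta^2_sL_h(t):\ h\in\mathcal H,\ t\in\mathbb R,\ 0\le s\le w\}.$$

**Lemma 1.** *Under A1, the following hold.*

*(a) $\Omega$ is non-decreasing, $\Omega(w)\le Gw$, and $\Omega(Kw)\le K^2\Omega(w)$ for integers $K\ge1$.*

*(b) $\Omega(w)\le w\sup_x[\ell'(x+w)-\ell'(x)]$. In particular, $\Omega(w)=o(w)$ as $w\to0$ if $\ell$ is differentiable, and $\Omega(w)\le\Lambda w^2$ if $\ell'$ is $\Lambda$-Lipschitz.*

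*(c) If the law of $Y$ given $X$ is almost surely atomless, then $\Omega(w)=o(w)$. If it has a density bounded by $D$, then $\Omega(w)\le3GDw^{3/2}$.*

*Proof.* See Section 5.1.

## 3 UBSR optimization

We access the problem through the two procedures of [14]. The *oracle* takes a level $\gamma$ and approximately minimizes $L_h(\gamma)$ over $\mathcal H$. The *estimator* takes a model $g$ and returns a number $\widehat{SR}(g)$.

**A2.** With probability at least $1-\delta$, every oracle call at a level $\gamma$ returns some $g\in\mathcal H$ with $L_g(\gamma)\le V(\gamma)+\rho$, and every estimate requested satisfies $|\widehat{SR}(g)-SR(g)|\le\rho'$.

### 3.1 Averaging two models

Inequality (2) bounds the profile of $(f+g)/2$ at one level by the profiles of $f$ and $g$ at two different levels. If those profiles have different slopes, moving the two levels in opposite directions gives a first-order gain at a second-order cost. The next lemma quantifies this.

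**Lemma 2.** *Let $f,g\in\mathcal H$ and $m=(f+g)/2$. Suppose $L_f(\gamma')\le L_g(\gamma')+\rho$. Then, for every level $\gamma$ and integer $K\ge1$,*

$$2L_m(\gamma)\le(K+1)L_g(\gamma)-(K-1)L_f(\gamma)+K\rho+K^2\,\Omega(|\gamma'-\gamma|).$$

**Theorem 1.** *Let $a\le b$, and let $g_a,g_b\in\mathcal H$ satisfy $L_{g_a}(a)\le V(a)+\rho$ and $L_{g_b}(b)\le V(b)+\rho$. Then $m=(g_a+g_b)/2$ satisfies*

$$L_m(t)\le V(t)+\tfrac32\big(\rho+\Omega(b-a)\big)\qquad\text{for all }t\in[a,b].$$

*Proof.* See Section 5.2 for both statements.

Thus, once $SR^*$ is known to lie in a short interval, we need not locate it within that interval.

### 3.2 An averaging algorithm for UBSR minimization

Algorithm 1 maintains an interval $[\alpha_k,\beta_k]$ for $SR^*$. It takes $T_0$ optional bisection steps, followed by Dinkelbach steps.

Dinkelbach steps alone need not converge quadratically on a non-convex class. We will use Lemma 2 to show that, when they are slow, the average of the last two models is already as good as every model in $\mathcal H$, up to $\rho/\mu$. Step 1(d) detects this event.

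**Algorithm 1.**

*Input:* $[\alpha_0,\beta_0]$, $\kappa$, $\rho'$, and integers $0\le T_0<T$.

1. For $k=1,\dots,T$:

   (a) Set $\gamma_k=(\alpha_{k-1}+\beta_{k-1})/2$ if $k\le T_0$, and $\gamma_k=\beta_{k-1}$ otherwise.

   (b) Call the oracle at $\gamma_k$ to obtain $g_k$, and set $s_k=\widehat{SR}(g_k)$.

   (c) Set $\alpha_k=\max\{\alpha_{k-1},\,\gamma_k-\kappa(\gamma_k-s_k)_+\}$ and $\beta_k=\max\{\alpha_k,\,\min\{\beta_{k-1},s_k\}\}$.

   (d) If $k\ge T_0+2$, form $m_k=(g_{k-1}+g_k)/2$. If $\widehat{SR}(m_k)\le\alpha_k-(\kappa+1)\rho'$, stop and return $m_k$.

2. Set $a=\max\{\alpha_0,\alpha_T-\kappa\rho'\}$ and $b=\min\{\beta_0,\beta_T+\rho'\}$.

3. Call the oracle at $a$ and $b$ to obtain $g_a$ and $g_b$. Return $(g_a+g_b)/2$.

The algorithm makes at most $T+2$ oracle calls and does not need $\rho$ or $\Omega$. Unlike the algorithm of [14], it uses $\kappa$ and $\rho'$. The first is determined by $\ell$ and the initial interval, and the second comes from a concentration inequality.

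### 3.3 Algorithm analysis

Define

$$r_0=2^{-T_0}W,\qquad r_j=\min\Big\{\Big(1-\frac1\kappa\Big)^jr_0,\ \frac{20\kappa^2}{\mu}\,\Omega(r_{j-1})\Big\}\quad(j\ge1).$$

**Theorem 2 (main result).** *Suppose A1 and A2 hold, and let $r=r_{T-T_0-1}$. With probability at least $1-\delta$, the output $\hat h$ of Algorithm 1 satisfies*

$$
\begin{aligned}
\min\{SR(\hat h)-SR^*,\,W\}&\le\frac3{2\mu}\Big[\rho+\Omega\Big(\kappa r+16\kappa^2\rho'+\frac{4\kappa\rho}{\mu}\Big)\Big]\\
&\le C_1\rho+C_2\,\Omega(\rho')+C_3\,\Omega(r),
\end{aligned}\tag{5}
$$

*where $C_1,C_2,C_3$ depend only on $\mu$ and $G$. The same holds for any non-negative loss that is convex in the prediction.*

*Proof.* See Section 5.3.

**Corollary 1.** *The right-hand side of (5) has the following properties.*

*(a) With $T_0=T-1$, it is always $O(\rho+\rho'+2^{-T})$.*

*(b) Suppose $\ell$ is differentiable, or $Y$ given $X$ is atomless. With $T_0=0$, the second term is $o(\rho')$, and the third is $o(q^T)$ for every $q>0$.*

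*(c) Suppose $\Omega(w)\le\Lambda w^p$ with $p\in(1,2]$. With $T_0=0$, it is at most*

$$C\big(\rho+\rho'^{\,p}+2^{-p^{\,T-T_1}}\big),$$

*where $C$ and $T_1$ depend only on $\mu,G,W,\Lambda$ and $p$.*

*Proof.* See Section 5.4.

**Remark 1.** The minimum with $W$ in (5) matters only when the bound is at least $W$. It can be dropped if every model in $\mathcal H$ has UBSR at most $\beta_0$, or if $\inf\ell'>0$ and this infimum is used as $\mu$. When $\ell$ is bounded below, some such cap is needed in (1) as well. Indeed, a loss equal to $NA$ with probability $1/N$, and zero otherwise, has oracle error at most $GA$ at every level. For a large fixed $A$, its UBSR tends to infinity with $N$.

### 3.4 Learning from samples

We now implement both procedures from data. We also allow the learner to output models outside $\mathcal H$, as optimal learners for non-convex classes often do.

Suppose $Y$, the models in $\mathcal H$ and the learner's outputs are bounded in absolute value by $B$. Take $\alpha_0=-\ell^{-1}(\lambda)$ and $W=4B^2$. We say the learner has *rate* $\rho_n(\delta)\ge0$ if, for each fixed $\gamma\in[\alpha_0,\beta_0]$, it computes from $n$ i.i.d. samples a model $g$ such that $L_g(\gamma)\le V(\gamma)+\rho_n(\delta)$ with probability at least $1-\delta$.

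**Theorem 3.** *Suppose A1 holds and the modulus of the class of all models bounded by $B$ is at most $\Lambda w^p$, with $p\in(1,2]$. From $3n$ i.i.d. samples, $n\ge3$, one can compute $\hat h$ such that, with probability at least $1-\delta$,*

$$SR(\hat h)-SR^*\le C\Big[\rho_n\Big(\frac\delta{8n}\Big)+\Big(\frac{\log(2n/\delta)}n\Big)^{p/2}\Big].$$

*Here $C$ depends only on $\ell,\lambda,B,\Lambda$ and $p$. If the learner's outputs lie in $\mathcal H$, Algorithm 1 achieves this with $\log_p\log n+O(1)$ calls. In general, $\lceil\log_2n\rceil+2$ calls suffice.*

**Corollary 2.** *In this bounded setting, suppose A1 holds and $\ell'$ is Lipschitz. With probability at least $1-\delta$, one can attain excess UBSR at most*

- *$C\,(d+\log(n/\delta))/n$ if $\mathcal H$ is a closed convex subset of a $d$-dimensional space of functions;*
- *$C\log(Mn/\delta)/n$ if $\mathcal H$ consists of $M$ arbitrary models.*

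*Proof.* See Section 5.5 for both statements.

The first case includes the linear class of [14, Corollary 1]. It improves the dimension-free rate $n^{-1/2}$ given there whenever $d=o(\sqrt n)$.

## 4 Lower bounds

A *method* knows $\ell,\lambda,\rho,\rho'$ and $[\alpha_0,\beta_0]$, but not $\mathcal H$. It may be randomized. It makes $T$ adaptive oracle calls at arbitrary real levels. It may apply the estimator any number of times to convex combinations of the returned models, and to mixtures of these.

An *averaging* method outputs a model of this form. A *proper* method outputs a mixture of the returned models themselves. Algorithm 1 is an averaging method, and the bisection scheme of [14] is proper.

**Theorem 4.** *For each $p\in[1,2]$, there are a utility $\ell_p$ and a threshold $\lambda$ satisfying A1, with $\Omega(w)\le\frac32w^p$ for every class, and an initial interval of length $2$, such that the following hold for all $T\ge1$ and $\rho,\rho'\in[0,\frac12]$.*

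*(a) For every averaging method, there is a bounded regression problem with finite $\mathcal H$, satisfying A2 with $\delta=0$, on which*

$$\mathbb E\,SR(\hat h)-SR^*\ge\max\Big\{\frac\rho2,\ \frac{\rho'^{\,p}}{1800},\ 2^{-9(1+p+\dots+p^T)}\Big\}.$$

*(b) For $p=2$ and every proper method, there is such a problem on which*

$$\mathbb E\,SR(\hat h)-SR^*\ge\max\Big\{\frac{\rho'}{216},\ 2^{-(T+5)^2}\Big\}.$$

*Proof.* See Section 5.6.

For $p>1$ and exact procedures, part (a) and Corollary 1(c) show that $\log_p\log(1/\varepsilon)+O(1)$ calls are necessary and sufficient for accuracy $\varepsilon$.

For $p=1$, part (a) shows that under A1 alone, (1) is optimal up to constants and the base of the exponential. Some regularity condition is therefore necessary in Corollary 1(b). Part (b) shows that averaging is needed for both rates in Corollary 1(c).

## 5 Proofs

### 5.1 Proof of Lemma 1

(a) Monotonicity is immediate. A second difference with step $s$ is the difference of two numbers in $[0,Gs]$, so $\Omega(w)\le Gw$. The last claim follows from

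$$\Delta^2_{Ks}\phi(t)=\sum_{|i|<K}(K-|i|)\,\Delta_s^2\phi(t+is),$$

in which the weights sum to $K^2$.

(b) Take expectations in

$$\Delta_s^2\ell(x)=\int_0^s[\ell'(x+v)-\ell'(x+v-s)]\,dv$$

at $x=Z_h-t$. If $\ell$ is differentiable, then $\ell'$ is continuous, monotone and bounded, and hence uniformly continuous.

(c) We also have $\Delta_s^2\ell(x)=\int(s-|x-v|)_+\,d\ell'(v)$, and the measure $d\ell'$ has mass at most $G$. Therefore

$$\Delta^2_sL_h(t)\le Gs\,\sup_z\mathbb P(|Z_h-z|<s).$$

Given $X$, the event on the right confines $Y$ to two intervals, each of length at most $\sqrt{2s}$. Let $J_X(v)$ be the supremum of the conditional probabilities of intervals of length $v$. Then

$$\Omega(w)\le2Gw\,\mathbb E\,J_X(\sqrt{2w}).$$

In the atomless case, $J_X(v)\to0$ almost surely as $v\to0$, and dominated convergence applies. In the bounded density case, $J_X(v)\le Dv$. ∎

### 5.2 Proofs of Lemma 2 and Theorem 1

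*Proof of Lemma 2.* Put $w=\gamma'-\gamma$, which may have either sign. Let $A_i=L_f(\gamma+iw)$ and $B_i=L_g(\gamma+iw)$. Both sequences have second differences at most $\Omega(|w|)$. Summing twice gives

$$
\begin{aligned}
A_K&\le A_0+K(A_1-A_0)+\tbinom K2\,\Omega(|w|),\\
B_{-K}&\le B_0-K(B_1-B_0)+\tbinom{K+1}2\,\Omega(|w|).
\end{aligned}
$$

By (2), $2L_m(\gamma)\le A_K+B_{-K}$. Add the two inequalities and use $A_1-B_1\le\rho$. ∎

*Proof of Theorem 1.* Since $g_a\in\mathcal H$, we have $L_{g_b}(b)\le L_{g_a}(b)+\rho$. Lemma 2 with $K=1$, $f=g_b$ and $g=g_a$ yields

$$L_m(a)\le L_{g_a}(a)+\tfrac12\rho+\tfrac12\Omega(b-a)\le V(a)+\tfrac32\rho+\tfrac12\Omega(b-a).$$

By symmetry, the corresponding bound holds at $b$.

Next, we claim that for $h\in\mathcal H$ and $t=\pi a+(1-\pi)b\in[a,b]$,

$$\pi L_h(a)+(1-\pi)L_h(b)\le L_h(t)+\Omega(b-a). \tag{6}$$

Let $E$ be the chord of $L_h$ over $[a,b]$ minus $L_h$, and let $t_0$ maximize $E$. Let $s$ be the distance from $t_0$ to the nearer endpoint. One of $E(t_0\pm s)$ is zero, and the other is at most $E(t_0)$. Hence $E(t_0)\le-\Delta_s^2E(t_0)=\Delta_s^2L_h(t_0)$, which proves (6).

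Convexity of $L_m$, the two endpoint bounds and (6) give $L_m(t)\le L_h(t)+\frac32(\rho+\Omega(b-a))$. Take the infimum over $h$. ∎

### 5.3 Proof of Theorem 2

We work on the event in A2. Since $\gamma_k\in[\alpha_{k-1},\beta_{k-1}]$, the intervals $[\alpha_k,\beta_k]$ are nested. Let $w_k=\beta_k-\alpha_k$. We first show that these intervals stay near $SR^*$, and then bound their length.

**Lemma 3.** *For every $k$, we have $\alpha_k-\kappa\rho'-\rho/\mu\le SR^*\le\beta_k+\rho'$.*

*Proof.* The claim holds for $k=0$. The upper bound is preserved because $SR^*\le SR(g_k)\le s_k+\rho'$ and $\beta_k\ge\min\{\beta_{k-1},s_k\}$.

For the lower bound, it suffices to show that

$$\gamma_k-SR^*\le\kappa(\gamma_k-s_k)_++\kappa\rho'+\rho/\mu.$$

This is trivial if $\gamma_k\le SR^*$. Otherwise, (3) and (4) give

$$\lambda-G\big((\gamma_k-s_k)_++\rho'\big)\le L_{g_k}(\gamma_k)\le V(\gamma_k)+\rho\le\lambda-\mu(\gamma_k-SR^*)+\rho,$$

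which rearranges to the required inequality. ∎

**Lemma 4.** *Let $\eta=7\kappa\rho'+2\rho/\mu$. If the algorithm reaches step 2, then $w_T\le\kappa\max\{r,2\eta\}$.*

*Proof.* In a bisection step, $s_k\ge\gamma_k$ implies $\alpha_k=\gamma_k$, while $s_k<\gamma_k$ implies $\beta_k\le\gamma_k$. Thus $w_{T_0}\le r_0$.

Now let $k>T_0$, so that $\gamma_k=\beta_{k-1}$. If $s_k\notin(\alpha_{k-1},\beta_{k-1})$, then $w_k=0$ and we are done. We may therefore assume that this never happens. Then $\beta_k=s_k$, and $d_k=\gamma_k-s_k$ satisfies $0<d_k\le w_{k-1}$. Moreover,

$$w_k\le\min\{w_{k-1}-d_k,\ (\kappa-1)d_k\}\le(1-1/\kappa)\,w_{k-1}. \tag{7}$$

If some $d_k\le2\eta$, the claim follows from (7). So assume that $d_k>2\eta$ for all $k>T_0$. In particular, $d_k>\rho'$.

Fix $k\ge T_0+2$ and write $\gamma=\gamma_k=s_{k-1}$. The test in step 1(d) failed, so

$$SR(m_k)>\alpha_k-(\kappa+2)\rho'\ge\gamma-\kappa d_k-(\kappa+2)\rho'.$$

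We also have $SR(g_{k-1})\ge\gamma-\rho'$ and $SR(g_k)\le\gamma-d_k+\rho'$. By (3) and (4),

$$
\begin{aligned}
L_{m_k}(\gamma)&\ge\lambda-G\big(\kappa d_k+(\kappa+2)\rho'\big),\\
L_{g_{k-1}}(\gamma)&\ge\lambda-G\rho',\\
L_{g_k}(\gamma)&\le\lambda-\mu(d_k-\rho').
\end{aligned}
$$

By A2, Lemma 2 applies with $f=g_{k-1}$, $g=g_k$ and $\gamma'=\gamma_{k-1}=\gamma+d_{k-1}$. Substituting the three bounds and dividing by $\mu$, we obtain

$$(K+1-2\kappa^2)\,d_k\le\big[K+1+(K-1)\kappa+2\kappa(\kappa+2)\big]\rho'+\frac{K\rho+K^2\Omega(d_{k-1})}\mu.$$

Choose $K=\lceil4\kappa^2\rceil\le5\kappa^2$. The coefficient of $d_k$ is at least $K/2$. The coefficient of $\rho'$ is at most $2K\kappa+6\kappa^2\le\frac72K\kappa$. Hence

$$d_k\le\eta+\frac{10\kappa^2}\mu\,\Omega(d_{k-1}).$$

Since $\eta<d_k/2$, it follows that $d_k\le20\kappa^2\Omega(d_{k-1})/\mu$.

By (7), we also have $d_{T_0+1+j}\le(1-1/\kappa)^jr_0$. Induction on $j$ now gives $d_{T_0+1+j}\le r_j$. Therefore $w_T\le\kappa d_T\le\kappa r$. ∎

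*Proof of Theorem 2.* If the algorithm returns $m_k$ in step 1(d), then Lemma 3 gives

$$SR(m_k)\le\alpha_k-\kappa\rho'\le SR^*+\rho/\mu,$$

so the first inequality in (5) holds.

Otherwise, Lemmas 3 and 4 give

$$a-\rho/\mu\le SR^*\le b,\qquad b-a\le\kappa r+16\kappa^2\rho'+4\kappa\rho/\mu.$$

Let $\varepsilon=\frac3{2\mu}(\rho+\Omega(b-a))$. We may assume that $\varepsilon\le W$. The point $t=\max\{a,SR^*\}$ lies in $[a,b]$ and satisfies

$$SR^*\le t\le SR^*+\varepsilon\le\beta_0+W.$$

Theorem 1 and (3) yield

$$L_{\hat h}(t)\le V(t)+\mu\varepsilon\le\lambda+\mu(SR^*+\varepsilon-t).$$

Applying (3) once more gives $L_{\hat h}(SR^*+\varepsilon)\le\lambda$. Thus $SR(\hat h)\le SR^*+\varepsilon$, which proves the first inequality in (5).

For the second, Lemma 1(a) gives $\Omega(x+y+z)\le9(\Omega(x)+\Omega(y)+\Omega(z))$. The same lemma removes the constant factors in front of $r$ and $\rho'$, and bounds $\Omega(4\kappa\rho/\mu)$ by $4\kappa^2\rho$.

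The loss entered only through its non-negativity and (2), which proves the last assertion. ∎

### 5.4 Proof of Corollary 1

Part (a) follows from $r=2^{1-T}W$ and $\Omega(w)\le Gw$.

In part (b), Lemma 1 gives $\Omega(w)=o(w)$. Since $r_j\to0$, either $r_j$ is eventually zero or $r_j/r_{j-1}\to0$.

For part (c), put $q_j=(20\kappa^2\Lambda/\mu)^{1/(p-1)}r_j$, so that $q_j\le q_{j-1}^p$. Because $r_j\le(1-1/\kappa)^jW$, we have $q_{j_0}\le\frac12$ for some $j_0$ depending only on the stated constants. Hence $q_j\le2^{-p^{j-j_0}}$ for $j\ge j_0$. Take $T_1=j_0+1$, and enlarge $C$ to cover $T<T_1$. ∎

### 5.5 Proofs of Theorem 3 and Corollary 2

We use two known results. Both concern responses and predictions bounded by $B$, and a loss that is Lipschitz and strongly convex in the prediction. Each holds with probability at least $1-\delta$, with $C$ depending only on $B$ and these two constants of the loss.

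**(F1)** Over a closed convex subset of a $d$-dimensional space of functions, empirical risk minimization has excess risk at most $C(d+\log(1/\delta))/n$. This is [2, Corollary 5.3]: strong convexity supplies its variance condition, and the local Rademacher complexity at squared radius $v$ is at most $\sqrt{dv/n}$.

**(F2)** For $M$ given functions, $Q$-aggregation returns a convex combination whose risk exceeds that of the best one by at most $C\log(M/\delta)/n$ [9, Theorem A].

Both apply to $u\mapsto\ell((y-u)^2-\gamma)$ for $\gamma\le\beta_0$. This loss is $4BG$-Lipschitz. It is $2\mu$-strongly convex because $z\mapsto\ell(z-\gamma)-\mu z$ is convex and non-decreasing on $z\ge0$.

*Proof of Theorem 3.* The true and empirical UBSR of every model bounded by $B$ lie in $[\alpha_0,\beta_0]$. The excess is therefore at most $W$, and we may assume $\log(2n/\delta)\le n$. Split the data into three blocks of size $n$.

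*The oracle.* Fix a grid of $n+1$ equally spaced levels in $[\alpha_0,\beta_0]$. To answer a call, run the learner on the first block at the nearest grid level, using one random seed per grid level. By a union bound and Lipschitz continuity, with probability at least $1-\delta/4$ all possible calls have error at most

$$\rho=\rho_n(\delta/(8n))+GW/n.$$

*The estimator.* Use the empirical UBSR on the second block. Given the first block and the seeds, there are at most $(n+1)^2$ possible oracle outputs and midpoints. For each such $g$, apply Hoeffding's inequality to $\ell(Z_g-SR(g))$, whose range has length at most $GW$. Empirical profiles also satisfy (3). Hence, with probability at least $1-\delta/4$, all the estimates have error at most

$$\rho'=\kappa W\sqrt{\frac{\log(8(n+1)^2/\delta)}{2n}}.$$

If the learner's outputs lie in $\mathcal H$, Theorem 2 and Corollary 1(c) complete the proof.

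*Outputs outside $\mathcal H$.* Perform $\lceil\log_2n\rceil$ bisection steps, and then obtain $a,b,g_a,g_b$ as in steps 2 and 3. We have $b-a\le W/n+(\kappa+1)\rho'$.

The lower bound in Lemma 3 did not use $g_k\in\mathcal H$, so $a\le SR^*+\rho/\mu$. Let $g$ be the iterate with the smallest estimate. Every $\beta_k$ is at least this estimate, so $SR(g)\le b$.

Let $t$ be the point of $[a,b]$ nearest to $SR^*$, so that $t\le SR^*+\rho/\mu$. We claim that the convex hull $\mathcal C$ of $\{g,g_a,g_b\}$ contains a model $f$ with

$$L_f(t)\le\lambda+\rho+\Lambda(b-a)^p.$$

If $SR^*>b$, take $f=g$. Otherwise $V(t)\le\lambda$. In that case write $t=\pi a+(1-\pi)b$, take $f=\pi g_a+(1-\pi)g_b$, and apply (2) and (6).

On the third block, minimize the empirical loss over $\mathcal C$ at levels $a$ and $b$. By (F1), with probability at least $1-\delta/2$, both minimizers have error at most $\rho''=C\log(8/\delta)/n$ relative to $\mathcal C$. Let $\hat h$ be their midpoint. Theorem 1, applied to the class $\mathcal C$, gives

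$$L_{\hat h}(t)\le\lambda+\rho+\tfrac32\rho''+\tfrac52\Lambda(b-a)^p.$$

By (3),

$$SR(\hat h)-SR^*\le\frac1\mu\Big(2\rho+\tfrac32\rho''+\tfrac52\Lambda(b-a)^p\Big),$$

which implies the stated bound. ∎

*Proof of Corollary 2.* By Lemma 1(b), Theorem 3 applies with $p=2$. Use the learners in (F1) and (F2), respectively. ∎

### 5.6 Proof of Theorem 4

**The instances.** Define $\ell_p$ by $\ell_p(0)=0$ and

$$
\ell_p'(v)=\begin{cases}\frac12e^{v+1},&v<-1,\\ 1+\frac12\operatorname{sgn}(v)|v|^{p-1},&0<|v|\le1,\\ \frac32,&v>1.\end{cases}
$$

Over an interval of length $w$, this derivative increases by at most $w^{p-1}+\frac12\min\{w,1\}\le\frac32w^{p-1}$. Hence $\Omega(w)\le\frac32w^p$ by Lemma 1(b). The function $\psi(v)=\ell_p(v)-v$ is convex and non-negative. On $[-1,1]$, it equals $|v|^p/(2p)\ge|v|^p/4$.

Let $S=10^4$, $\lambda=\frac23\ell_p(S)$ and $[\alpha_0,\beta_0]=[S-1,S+1]$. Let $X$ be uniform on $\{1,2,3\}$. For a parameter $|\theta|\le\frac16$, let $Y=0$ if $X\in\{1,2\}$, and $Y=\sqrt{2S+8\theta/3}$ if $X=3$. Consider the models with values

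$$h_{x,c}=\big(\sqrt{S+x},\ \sqrt{2S+y},\ 0\big),\qquad y=\tfrac23(4c-x).$$

Call such a model *admissible* if $|x|\le\frac12$ and $|y|\le2$. This holds whenever $|x|,|c|\le\frac12$, and it is preserved by convex combinations.

Put $F_h(u)=3(L_h(S+u)-\lambda)$. If $h=h_{x,c}$ is admissible and $u\le S-3$, the arguments of $\ell_p$ at inputs 2 and 3 are at least $1$. Thus

$$F_h(u)=4(c+\theta-u)+\psi(x-u). \tag{8}$$

In particular,

$$SR(h_{x,c})\ge S+c+\theta,\quad\text{with equality if }x=c+\theta. \tag{9}$$

A lower bound on UBSR that holds for several models also holds for their mixtures, since profiles are linear under mixing.

**Lemma 5.** *Admissible models have the following properties.*

*(a) Let $h_{x,c}$ be a convex combination of models $h_k=h_{x_k,c_k}$. Suppose $|x_k-x_*|\le\xi_k$ and $|c_k-c_*|\le\xi_k$ for some admissible $h_*=h_{x_*,c_*}$. Then $c\ge\min_k(c_k-\xi_k^2/S)$.*

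*(b) Let $h=h_{x,c}$ and $h'=h_{x',c'}$ satisfy $F_{h'}(u_0)\ge F_h(u_0)$ for some $|u_0|\le\frac12$. If $x'>x$, then $F_{h'}(u)\ge F_h(u)$ for all $u\le u_0$. If $x'<x$, the same holds for all $u\ge u_0$.*

*Proof.* (a) The quadratic form $Q(h)=h(1)^2+\frac32h(2)^2$ satisfies $Q(h_{x,c})=4S+4c$. The variance decomposition gives

$$Q\Big(\sum_k\pi_kh_k\Big)\ge\sum_k\pi_k\big[Q(h_k)-Q(h_k-h_*)\big].$$

We have $|y_k-y_*|\le\frac{10}3\xi_k$. Using $(\sqrt s-\sqrt t)^2\le(s-t)^2/(4\min\{s,t\})$, we obtain

$$Q(h_k-h_*)\le\Big(\frac13+\frac{25}9\Big)\frac{\xi_k^2}S\le\frac{4\xi_k^2}S,$$

and the claim follows.

(b) For $u\le S-3$, use (8). By convexity, $\psi(x'-u)-\psi(x-u)$ is non-increasing in $u$ if $x'>x$, and non-decreasing if $x'<x$.

It remains to treat $x'<x$ and $u>S-3$. The hypothesis at $u_0$ gives

$$\tfrac32(y'-y)\ge\ell_p(x-u_0)-\ell_p(x'-u_0)\ge\tfrac12(x-x').$$

Also, $\ell_p'(S+y-u)\ge\ell_p'(x-u+2)=e^2\ell_p'(x-u)$. By convexity,

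$$F_{h'}(u)-F_h(u)\ge(y'-y)\,\ell_p'(S+y-u)-(x-x')\,\ell_p'(x-u)\ge0.\qquad∎$$

The next lemma hides the best model from $T$ calls.

**Lemma 6.** *Let $\theta=0$. For each $\sigma\in\{\pm1\}^T$, let $\mathcal H_\sigma=\{h_1,\dots,h_{T+1}\}$ consist of admissible models $h_k=h_{x_k,c_k}$, and let $u_1,\dots,u_T\in[-\frac12,\frac12]$. Suppose that, for $k\le T$, the model $h_k$ depends only on $\sigma_1,\dots,\sigma_k$, the number $u_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$, and*

$$\sigma_k(x_j-x_k)>0,\qquad F_{h_j}(u_k)\ge F_{h_k}(u_k)\qquad\text{for all }j>k. \tag{10}$$

*Let the estimator be exact, and let the oracle return the exact minimizer of least index. Then for every method there is a $\sigma$ for which, with probability at least $2^{-T}$, the model $h_{T+1}$ is never returned.*

*Proof.* Fix the method's random seed and choose the signs one at a time. If the $k$-th call is at level $S+u$, set $\sigma_k=1$ if $u\le u_k$, and $\sigma_k=-1$ otherwise.

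By Lemma 5(b), no $h_j$ with $j>k$ is better than $h_k$ at this level, whatever the later signs are. The answer therefore has index at most $k$ and is determined by $\sigma_1,\dots,\sigma_k$. Thus, for every seed, $h_{T+1}$ is never returned for at least one of the $2^T$ sign vectors. Average over the seed. ∎

We now prove each term of the two maxima separately.

**The term $\rho$.** Take $\theta=0$, an exact estimator, and $\mathcal H=\{h_{0,0},h_{0,\rho/2}\}$. The two losses differ only at input 2, by $4\rho/3$. The profiles therefore differ by at most $2\rho/3$, and the oracle may always return $h_{0,\rho/2}$. By (9), the excess is at least $\rho/2$.

**The terms in $\rho'$.** Let $\varepsilon=\rho'/3$, and draw $\theta$ uniformly from $\{\pm\varepsilon\}$. Let both procedures answer exactly as they would for $\theta=0$.

These answers satisfy A2. The oracle is exact because all admissible models agree at input 3. Changing $\theta$ from $0$ changes each loss, and hence each UBSR, by at most $8\varepsilon/3\le\rho'$. The method's output is then independent of $\theta$.

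For part (a), take $\mathcal H=\{h_{\varepsilon,0},h_{-\varepsilon,0}\}$, so that $SR^*=S+\theta$. By Lemma 5(a) with $h_*=h_{0,0}$, every convex combination has $c\ge-\varepsilon^2/S$. It also has $|x|\le\varepsilon$.

Put $\nu=\varepsilon^p/64$. One of the numbers $x\pm\varepsilon-\nu$ has absolute value at least $\varepsilon$. Summing (8) at $u=\theta+\nu$ over the two values of $\theta$ therefore gives at least

$$-8\varepsilon^2/S-8\nu+\varepsilon^p/4\ge0.$$

The same holds for mixtures. Hence the excess is at least $\nu$ for one value of $\theta$. By (9), it is at least $-\varepsilon^2/S$ for the other. Its mean is at least $\varepsilon^p/200\ge\rho'^{\,p}/1800$.

For part (b), take $p=2$ and $\mathcal H=\{h_{1/2,-1/64},\,h_{-1/2,-1/64}\}$. For $|u|\le\frac12$, a mixture of these models has

$$F(u)=4(\theta-u)+(u^2-\zeta u)/4$$

for some $\zeta\in[-1,1]$. The number $u^*=SR^*-S$ is the root of $4(\theta-u)+(u^2-|u|)/4$ that lies between $\theta/2$ and $2\theta$.

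For a value of $\theta$ with $\zeta\theta\le0$, we obtain $F(u^*)\ge|u^*|/4\ge\varepsilon/8$. Since $F$ is $\frac92$-Lipschitz, the excess is at least $\varepsilon/36$. For the other value it is non-negative. Its mean is thus at least $\rho'/216$.

**The terms in $T$.** Let $\theta=0$. For a positive sequence with $v_1=\frac14$ and $v_{k+1}\le v_k/256$, define

$$u_k=\sum_{i<k}\sigma_iv_i,\qquad \tau_k=u_{k+1}+2v_{k+1}\ \ (k\le T),\qquad\tau_{T+1}=\tau=u_{T+1}.$$

Summing geometric series gives $|u_k|,|\tau_k|\le\frac13$ and, for $k<j\le T+1$,

$$
\begin{gathered}
\tfrac12v_k\le\sigma_k(u_j-u_k)\le\tfrac32v_k,\\
\tfrac12v_{k+1}\le\tau_k-\tau\le4v_{k+1},\qquad|\tau_j-\tau_k|\le4v_{k+1}.
\end{gathered}\tag{11}
$$

For part (a), choose $v_{k+1}=v_k^p/256$ and $h_k=h_{u_k,\tau_k}$. Condition (10) holds by (11) and

$$F_{h_j}(u_k)-F_{h_k}(u_k)=4(\tau_j-\tau_k)+\psi(u_j-u_k)\ge-16v_{k+1}+v_k^p/16=0.$$

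By (9), $SR^*=S+\tau$. Apply Lemma 5(a) with $h_*=h_{T+1}$, $\xi_{T+1}=0$, and $\xi_k=\frac32v_k$ for $k\le T$. Here

$$\xi_k^2/S\le576\,v_{k+1}/S\le v_{k+1}/4.$$

It follows that every possible output has non-negative excess. An output formed without $h_{T+1}$ has excess at least $v_{T+1}/4$. By Lemma 6, the expected excess on some $\mathcal H_\sigma$ is at least $2^{-T-2}v_{T+1}$. Since

$$\log_2(1/v_{T+1})=2p^T+8(1+p+\dots+p^{T-1}),$$

this is at least $2^{-9(1+p+\dots+p^T)}$.

For part (b), take $p=2$ and choose

$$v_{k+1}=4^{-k-4}v_k,\qquad x_k=\sum_{i<k}\sigma_i4^{-i},\qquad c_k=\tau_k-(x_k-\tau_k)^2/16.$$

The models $h_k=h_{x_k,c_k}$ are admissible. For $|u|\le\frac12$, (8) becomes

$$F_{h_k}(u)=4(\tau_k-u)+\tfrac14\big[(x_k-u)^2-(x_k-\tau_k)^2\big],$$

so $SR(h_k)=S+\tau_k$. This expression is affine in $x_k$ with slope $(\tau_k-u)/2$, and it is $5$-Lipschitz in $\tau_k$.

For $j>k$, we have $\sigma_k(x_j-x_k)\ge\frac23\,4^{-k}$ and $\sigma_k(\tau_k-u_k)\ge\frac34v_k$. Therefore

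$$F_{h_j}(u_k)-F_{h_k}(u_k)\ge\tfrac12(x_j-x_k)(\tau_k-u_k)-5|\tau_j-\tau_k|\ge4^{-k-1}v_k-20v_{k+1}>0,$$

and (10) holds.

Every mixture has non-negative excess. By (11), a mixture of $h_1,\dots,h_T$ has excess at least $v_{T+1}/2$. Lemma 6 then gives an expected excess of at least

$$2^{-T-1}v_{T+1}=2^{-(T^2+10T+3)}\ge2^{-(T+5)^2}.\qquad∎$$

## 6 Conclusions

Averaging two outputs of a black-box learner improves the reduction from UBSR minimization to expected loss minimization, for arbitrary model classes. When the profiles have smoothness $p\in(1,2]$, the estimation error enters as $\rho'^{\,p}$, and $\log_p\log(1/\varepsilon)+O(1)$ calls suffice. Both rates are optimal among averaging methods.

Our lower bounds concern oracles for the shifted utilities $\ell(\cdot-\gamma)$, and outputs built by averaging and mixing. It remains open whether a learner that accepts other losses can be used with fewer calls.

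## References

[1] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

[2] P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537, 2005.

[3] R. Chen, B. Lucier, Y. Singer and V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

[4] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

[5] H. Föllmer and A. Schied. Convex measures of risk and trading constraints. *Finance and Stochastics*, 6(4):429–447, 2002.

[6] D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 51(3):879–908, 2023.

[7] S. Gupte, Prashanth L. A. and S. P. Bhat. Gradient-based stochastic optimization of utility-based shortfall risk. arXiv:2506.01101.

[8] V. Hegde, A. S. Menon, Prashanth L. A. and K. Jagannathan. Online estimation and optimization of utility-based shortfall risk. arXiv:2111.08805.

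[9] G. Lecué and P. Rigollet. Optimal learning with $Q$-aggregation. *Annals of Statistics*, 42(1):211–224, 2014.

[10] S. Mendelson. An unrestricted learning procedure. *Journal of the ACM*, 66(6), 2019.

[11] H. Narasimhan, P. Kar and P. Jain. Optimizing non-decomposable performance measures: a tale of two classes. *ICML*, 2015.

[12] H. Narasimhan, H. G. Ramaswamy, S. K. Tavker, D. Khurana, P. Netrapalli and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. *Journal of Machine Learning Research*, 25, 2024.

[13] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] H. G. Ramaswamy and Prashanth L. A. Optimizing shortfall risk metric for learning regression models. arXiv:2505.17777.

[15] J. Wang, H. Chen and Y. Xia. Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638.
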